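# Equivalence of Regularization and Truncated Bregman Iteration: A Classification for Analytic Potentials

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when the iterates of the Bregman method, or of the nonlinear Landweber (mirror descent) method, solve least-squares problems whose penalties do not depend on the data. The matrix is arbitrary, the dual potential is real analytic with positive definite Hessian, and the Landweber method obeys a step-size bound. Infinitely many iterates have this property on open sets of data if and only if, for every right-hand side, the iteration decouples into scalar recursions in an orthonormal frame, which may vary with the data. We classify these cases by isoparametric submanifolds. For a nonquadratic potential and almost every matrix with at least two rows and two columns, no iterate after the first has the property.

## 1. INTRODUCTION

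A discretized linear inverse problem is a system

$$Ax=b, \tag{1.1}$$

in which $A\neq0$ is a real $m\times n$ matrix of any rank and $b$ contains noise. Direct regularization stabilizes it by minimizing

$$\|Ax-b\|^2+R(x). \tag{1.2}$$

The penalty $R$ expresses prior knowledge, so it is chosen without reference to $b$.

The alternative is to stop an iterative method early. Prior knowledge then enters through a convex potential, whose conjugate we denote by $\chi$. Throughout the paper, *$\chi$ is real analytic on $\mathbb R^n$ and its Hessian is everywhere positive definite*. This covers positive definite quadratic forms and the Shannon, Fermi-Dirac and von Neumann entropies. It excludes nonsmooth potentials such as total variation.

Fix $\xi^0$ and put $x^k=\nabla\chi(\xi^k)$. The nonlinear Landweber method, or mirror descent [16, 21], is

$$\xi^{k+1}=\xi^k+A^T(b-Ax^k), \tag{1.3}$$

and the Bregman method [17] is its implicit version

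$$\xi^{k+1}=\xi^k+A^T(b-Ax^{k+1}). \tag{1.4}$$

A constant step size or a weighted residual norm can be absorbed in $A$ and $b$. For (1.3) we assume the step-size bound

$$\|A\nabla^2\chi(\xi^0)A^T\|<1. \tag{1.5}$$

We say that $x^k$ is *regularized on* a set $B\subset\mathbb R^m$ if there is a function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, not identically infinite, such that $x^k$ minimizes (1.2) for every $b\in B$. The function may depend on $A$, $\chi$, $\xi^0$ and $k$. It need not be convex or continuous.

When $\chi$ is quadratic, (1.3) is a linear preconditioned iteration, and every iterate is regularized with a quadratic penalty. Fleming [10] proved this for matrices of full rank and Santos [20] for all matrices; see [1] for continuous time. Santos's proof rests on simultaneous diagonalization, and (1.5) is the condition that makes his penalty positive definite for every $k$.

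Less is known for other potentials. The limit of (1.3) on a consistent system minimizes a Bregman distance [12], and the iterates can be compared with regularized solutions through inequalities [18]. Qian and Qian [19] represent optimization paths exactly as penalization paths, but for a fixed loss, so their penalty may depend on $b$. Exact identities are known for certain denoising problems with one-homogeneous functionals [3, 4, 25]. Charles and Rush [6] study the related question of when the iterates of a gradient field are gradient fields of the starting point. We know of no earlier necessary and sufficient condition for (1.3) or (1.4).

In this paper we give such a condition. Diagonalization turns out to be necessary as well as sufficient, provided the frame is allowed to move with the data, as it does when a function is applied to the eigenvalues of an observed matrix (Theorem 3.1). We then show that these moving frames are normal frames of isoparametric submanifolds, which have been classified (Theorem 3.2). Finally, for $m,n\ge2$, only the quadratic potentials of Fleming and Santos give equivalence for a set of matrices of positive measure (Theorem 3.3).

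Section 2 reduces both methods to one recursion and analyzes it. The equivalence theorems and some examples are in Section 3.

## 2. PRELIMINARY RESULTS

Let $V$ be the range of $A$, and let $c$ be the orthogonal projection of $b-Ax^0$ on $V$. The iterates depend on $b$ only through $c$. Define

$$\varphi(p)=\chi(\xi^0+A^Tp)-\chi(\xi^0)-p\cdot Ax^0,\qquad p\in V. \tag{2.1}$$

Then $\nabla\varphi(0)=0$, and $\nabla^2\varphi$ is positive definite on $V$. Put

$$F=\mathrm{id}-\nabla\varphi\ \text{ for (1.3)},\qquad F=(\mathrm{id}+\nabla\varphi)^{-1}\ \text{ for (1.4)}.$$

In both cases $F:V\to V$ is analytic and $F(0)=0$. Its Jacobian $H=DF$ is symmetric, with $H<I$ everywhere and $H(0)>0$. Consider the maps

$$q_0(c)=0,\qquad q_{k+1}(c)=c+F(q_k(c)). \tag{2.2}$$

By induction, $\xi^k=\xi^0+A^Tq_k$ for (1.3), and $\xi^k=\xi^0+A^TF(q_k)$ for (1.4). Hence, for both methods,

$$u_k(c):=Ax^k-Ax^0=q_k-F(q_k)=c+q_k-q_{k+1}.$$

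With $P_k=Dq_k$ we have

$$P_1=I,\qquad P_{k+1}=I+H(q_k)P_k,\qquad Du_k=(I-H(q_k))P_k. \tag{2.3}$$

The first lemma is a form of the characterization of proximity operators by Gribonval and Nikolova [11].

**LEMMA 2.1.** *If $x^k$ is regularized on a nonempty open set, then $Du_k$ is symmetric on $V$. Conversely, if $Du_k$ is symmetric positive definite on an open convex set $C\subset V$, then there is an $R$ for which $x^k$ is the unique minimizer of (1.2) whenever $c\in C$.*

*Proof.* Write $u=Ax-Ax^0$. Up to a term independent of $x$, (1.2) equals $\|u\|^2-2u\cdot c+R(x)$. If $x^k$ minimizes it, then $u_k(c)$ is a subgradient at $c$ of the convex function
$$v(c)=\sup_x\left[u\cdot c-\tfrac12\|u\|^2-\tfrac12R(x)\right].$$
Since $u_k$ is continuous, $u_k=\nabla v$ on an open set. Thus $Du_k$ is symmetric there, and by analyticity on $V$.

For the converse, write $u_k=\nabla v$ with $v$ strictly convex on $C$. If $u=u_k(c')$ for some $c'\in C$, necessarily unique, set
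$$R(x)=2u\cdot c'-2v(c')-\|u\|^2+\|x-x^k(c')\|^2.$$
Set $R=+\infty$ elsewhere. The function to be minimized becomes
$$-2\left[v(c')+\nabla v(c')\cdot(c-c')\right]+\|x-x^k(c')\|^2.$$
This is at least $-2v(c)$, with equality only at $x=x^k(c)$. ∎

**LEMMA 2.2.** *If $Du_k$ is symmetric on $V$ for infinitely many $k$, then $P_k$ is symmetric on $V$ for all $k$.*

*Proof.* Let $\mathcal E$ be the linear span of the sequences $k^j\rho^k$, with $j\ge0$ an integer and $\rho>0$. It is closed under products. It also contains the solutions of $y_{k+1}=\mu y_k+f_k$ when $\mu>0$ and $f\in\mathcal E$.

Expand (2.2) in powers of $c$ in an eigenbasis of $H(0)$. Induction on the degree shows that each Taylor coefficient of $q_k$, as a sequence in $k$, belongs to $\mathcal E$. The same is then true of $Du_k-Du_k^T$. A nonzero element of $\mathcal E$ has a dominant term, and so has finitely many zeros. Therefore every $Du_k$ is symmetric, and $P_{k+1}=I+P_k-Du_k$ gives the result. ∎

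Let $G:V\to V$ be analytic with $G(0)=0$. We say that $G$ *splits at* $c$ if $c$ lies in the span of an orthonormal system $e_1,\dots,e_r$ such that

$$G\Big(\sum_i t_ie_i\Big)=\sum_i g_i(t_i)e_i\qquad\text{for all }t\in\mathbb R^r, \tag{2.4}$$

with scalar functions $g_i$. By analyticity, it is enough that $G$ have this form on a nonempty open subset of the span. We call $G$ *spectral* if it splits at every $c\in V$.

The maps $F$ and $\nabla\varphi$ split along the same systems. If they split at $c$, then (2.2) consists of $r$ independent scalar recursions.

The next argument is modeled on the spectral theorem for power-associative algebras [13].

**LEMMA 2.3.** *Let $G$ be an analytic gradient field on $V$, with $G(0)=0$, that splits at every point of a nonempty open set. Then $G$ is spectral. If $G=F$, then every $P_k$ is symmetric.*

*Proof.* Let $K_d$, $d\ge0$, be the homogeneous term of degree $d$ in the Taylor series of $DG$ at $0$. For a word $\alpha=(d_1,\dots,d_l)$, possibly empty, put $|\alpha|=\sum d_j$ and
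$$N_\alpha(c)=K_{d_1}(c)\cdots K_{d_l}(c)\,c.$$
Suppose (2.4) holds, with $g_i'(t)=\sum_d\gamma_{i,d}t^d$ near $0$. Then
$$N_\alpha\Big(\sum t_ie_i\Big)=\sum\gamma_{i,\alpha}t_i^{|\alpha|+1}e_i,\qquad \gamma_{i,\alpha}=\prod_j\gamma_{i,d_j}.$$
So, wherever $G$ splits, $N_\alpha$ is independent of the order of the letters of $\alpha$, and

$$DN_\alpha\,N_\beta=(|\alpha|+1)N_{\alpha\beta}. \tag{2.5}$$

These are polynomial identities, and therefore hold on all of $V$.

Each $N_\alpha$ is a gradient. This is clear for the empty word. For one letter, $N_{(d)}$ is $d+1$ times the Taylor term of degree $d+1$ of $G$. If $N_\alpha$ and $N_\beta$ are gradients, then (2.5) gives $\nabla(N_\alpha\cdot N_\beta)=(|\alpha|+|\beta|+2)N_{\alpha\beta}$.

Now fix any $c\ne0$, and let $\sigma(c)$ be the span of the vectors $N_\alpha(c)$. The symmetric operators $K_d(c)$ leave $\sigma(c)$ invariant and commute on it. Write $c=c_1+\dots+c_r$, where the $c_i$ are nonzero joint eigenvectors with distinct systems of eigenvalues. Then $N_\alpha(c)=\sum_i\lambda_{i,\alpha}c_i$, and the $c_i$ form an orthogonal basis of $\sigma(c)$. Define a product on $\sigma(c)$ by $c_i\circ c_j=\delta_{ij}c_i$, so that $N_\alpha(c)\circ N_\beta(c)=N_{\alpha\beta}(c)$.

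Repeated differentiation of (2.5) along the fields $N_\beta$ yields
$$D^jN_\alpha[N_{\beta_1},\dots,N_{\beta_j}]=(|\alpha|+1)|\alpha|\cdots(|\alpha|+2-j)\,N_{\alpha\beta_1\cdots\beta_j}.$$
Take $j=|\alpha|+1$, the degree of $N_\alpha$. By multilinearity, $N_\alpha(v)=N_\alpha(c)\circ v\circ\dots\circ v$ for $v\in\sigma(c)$, with $j$ factors $v$. That is,

$$N_\alpha\Big(\sum t_ic_i\Big)=\sum\lambda_{i,\alpha}t_i^{|\alpha|+1}c_i. \tag{2.6}$$

Applied to words of one letter, this shows that $G$ splits at $c$ along $e_i=c_i/\|c_i\|$.

Finally let $G=F$. In the scalar recursion (2.2) for $g_i$, the coefficient of degree $d+1$ of $q_k$ is a finite linear combination of the $\gamma_{i,\alpha}$ with $|\alpha|=d$. Its coefficients do not depend on $g_i$. The Taylor term of degree $d+1$ of the vector map $q_k$ is thus the same combination of the $N_\alpha$, and is a gradient. ∎

We turn to the converse. Suppose for the moment that $H(0)=\mu I$, with $0<\mu<1$. Then $Dq_k(0)=s_kI$, where $s_k=1+\mu+\dots+\mu^{k-1}$. Put $s=s_2>1$. By Poincaré's linearization theorem [2], there is a unique analytic germ $\theta$ with
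$$\theta(0)=0,\qquad D\theta(0)=I,\qquad q_2(\theta(z))=\theta(sz).$$
The germs $Q_k=\theta^{-1}\circ q_k\circ\theta$ satisfy

$$Q_1(z)=z,\qquad Q_2(z)=sz,\qquad \theta\circ Q_{k+1}=\theta+F\circ\theta\circ Q_k. \tag{2.7}$$

When $F$ is a germ $g$ of one variable, define numbers $a_{k,d}(g)$ by

$$\frac{Q_k(t)}{Q_k'(t)}=t+\sum_{d\ge1}a_{k,d}(g)\,t^{d+1}. \tag{2.8}$$

They vanish if $g$ is linear. Replacing $g(t)$ by $g(\lambda t)/\lambda$ multiplies $a_{k,d}$ by $\lambda^d$.

**LEMMA 2.4.** *Let $g$ be a scalar analytic germ with $g(0)=0$ and $g'(0)=\mu\in(0,1)$.*

(i) *The germ $g$ is determined by $\mu$ and the numbers $a_{3,d}(g)$.*

(ii) *If $g$ is not linear, there are at least two values of $d$ for which some $a_{k,d}(g)$ is nonzero.*

*Proof.* (i) These numbers determine $Q_3$, by (2.8) and $Q_3'(0)=s_3$. From (2.7), $g(\theta(t))=\theta(st)-\theta(t)$ and
$$\theta(Q_3(t))=\theta(t)-\theta(st)+\theta(s^2t).$$
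Suppose the last equation had two solutions of the form $t+O(t^2)$, first differing in degree $\nu\ge2$. Then $s^\nu+s_3^\nu=1+s^{2\nu}$. But $s+s_3=1+s^2$, and both $s$ and $s_3$ lie in $(1,s^2)$. This contradicts the strict convexity of $t^\nu$ for $t>0$. Hence $\theta$ is determined, and so is $g$.

(ii) Suppose that all the coefficients vanish except possibly those with one index $d$. Integrating (2.8) gives $Q_k(t)^{-d}=s_k^{-d}(t^{-d}+a_{k,d})$. With $\zeta(c)=(\theta^{-1}(c))^{-d}$, this reads
$$\zeta(q_k(c))=s_k^{-d}\big(\zeta(c)+a_{k,d}\big).$$
For $c$ in a small interval $(0,\delta)$, the sequence $q_k(c)$ increases strictly to $q_\infty(c)=(\mathrm{id}-g)^{-1}(c)$. By analyticity, the identity holds on this interval for all $k\ge1$. Therefore the sequences
$$\varepsilon_k(c)=\zeta(q_k(c))-\zeta(q_\infty(c)),\qquad 0<c<\delta,$$
span a space of dimension at most two.

On the other hand, $\varepsilon_{k+1}(c)/\varepsilon_k(c)\to g'(q_\infty(c))>0$. If $g$ is not linear, this limit takes infinitely many values. Sequences with distinct positive limiting ratios are linearly independent, a contradiction. ∎

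The following theorem is the main step. We group together the data at which $H$ has the same eigenspaces, and show that each group contains an open piece of a subspace on which (2.4) holds. The device of obtaining vector fields by rescaling a group of germs comes from local holomorphic dynamics [15].

**THEOREM 2.5.** *If $P_k$ is symmetric on $V$ for every $k$, then $F$ is spectral.*

*Proof.* By (2.3), $H(q_k)$ commutes with $P_k$. In particular,

$$H(q_2(c))\ \text{ commutes with }\ H(c). \tag{2.9}$$

We shall use repeatedly that two commuting orthogonal projections at distance less than one are equal.

*Step 1: reduction to $H(0)=\mu I$.* Fix an eigenvalue of $H(0)$. For small $c$, let $\Pi(c)$ be the spectral projection of $H(c)$ for the eigenvalues near it. By (2.9), $\Pi(q_2(c))=\Pi(c)$ near $0$. The local inverse of $q_2$ is a contraction, so $\Pi(c)=\Pi(0)$.

Hence $H(c)$ commutes with $\Pi(0)$, for small $c$ and by analyticity for all $c$. Thus $F$ is a direct sum of maps of the eigenspaces of $H(0)$. Each summand satisfies the hypothesis, and a direct sum of spectral maps is spectral. We may therefore assume $H(0)=\mu I$ and use $\theta$ and $Q_k$.

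*Step 2: sets with fixed eigenspaces.* Fix $z$. By Rellich's theorem [14, Chapter II], the spectral projections of $H(\theta(tz))$ for small $t\neq0$ extend analytically to $t=0$. By (2.9), those at $t$ commute with those at $st$, so they coincide for small $t$. They are therefore independent of $t$.

Let $l$ be the largest number of distinct eigenvalues of $H(c)$. The analytic function
$$\Delta(c)=\det\big(\operatorname{tr}H(c)^{i+j}\big)_{i,j=0}^{l-1}$$
is nonzero exactly where this number is attained. Choose an open ball $Z$, not containing $0$, on whose closure the lowest Taylor term of $\Delta\circ\theta$ does not vanish. For some $\varepsilon>0$,
$$H(\theta(tz))=\sum_{i=1}^l\mu_i(tz)E_i(z),\qquad z\in Z,\quad 0<t<\varepsilon,$$
where $0<\mu_1<\dots<\mu_l$ and the projections $E_i(z)$ are analytic in $z$. Shrink $Z$ so that the map $z\mapsto(E_1(z),\dots,E_l(z))$ has constant rank, and so that each $E_i(z)z$ vanishes either everywhere or nowhere on $Z$.

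Let $\Sigma$ be any connected component of a level set of this map. It is a submanifold of $Z$ on which the $E_i$ are constant. The position vector $z$ is tangent to $\Sigma$, because the $E_i$ are constant on rays. Let $\mathcal A$ be the algebra spanned by the $E_i$. Differentiating $q_2(\theta(z))=\theta(sz)$ and iterating, we get
$$D\theta(tz)=\prod_{j\ge1}\frac{I+H(\theta(s^{-j}tz))}{s}\in\mathcal A,\qquad z\in\Sigma.$$

*Step 3: invariance of $\Sigma$.* Put $T_{k,t}(z)=Q_k(tz)/(s_kt)$. As $t\to0$, this tends to $z$ locally uniformly. We claim that, for each $k\geq1$, for $z$ in a compact subset of $\Sigma$ and for small $t>0$,

$$T_{k,t}(z)\in\Sigma,\qquad P_k(\theta(tz))\in\mathcal A. \tag{2.10}$$

This is trivial for $k=1$. Assume it for $1\le j<k$, and take $c=\theta(tz)$. Since $q_j(c)=\theta(s_jt\,T_{j,t}(z))$, each of these $H(q_j)$ is a combination of $E_1,\dots,E_l$ with positive, strictly increasing coefficients. By (2.3), so is $P_k$.

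Now $H(q_k)$ commutes with $P_k$, hence with every $E_i$. Its spectral projections $E_i(T_{k,t}(z))$ are close to the $E_i$, so they equal the $E_i$. Thus $T_{k,t}(z)$ is a point of the level set close to $z$, and belongs to $\Sigma$.

*Step 4: scalar components.* Let $J$ be the set of $i$ with $E_iz\ne0$. For $i\in J$ and $z\in\Sigma$, put $z_i=\|E_iz\|$ and $e_i(z)=E_iz/z_i$.

Let $\Psi$ be one of $\theta$, $F\circ\theta$, $Q_k$. By Steps 2 and 3 and the chain rule, $D\Psi(tz)\in\mathcal A$ for $z\in\Sigma$ and small $t>0$. So the Taylor term $\Psi^{(d)}$ of degree $d$ satisfies $D\Psi^{(d)}(z)=\sum_i\tau_i(z)E_i$ on $\Sigma$, for some functions $\tau_i$. Euler's identity gives $E_i\Psi^{(d)}(z)=\tau_i(z)E_iz/d$. Differentiating this along a tangent vector $v$ of $\Sigma$, we obtain
$$(\partial_v\tau_i)\,E_iz=(d-1)\,\tau_i\,E_iv.$$
For $i\in J$, the inner product with $E_iz$ shows that $\tau_i/z_i^{d-1}$ is constant on $\Sigma$. If this constant is nonzero and $d\ge2$, then $E_iv$ is parallel to $E_iz$, so $e_i$ is constant on $\Sigma$. Consequently there are scalar analytic germs $\Psi_i$, independent of $z\in\Sigma$, with

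$$\Psi(tz)=\sum_{i\in J}\Psi_i(tz_i)e_i(z),\qquad D\Psi(tz)E_i=\Psi_i'(tz_i)E_i\quad(i\in J), \tag{2.11}$$

and $e_i$ is constant whenever $\Psi_i$ is not linear.

Define $g_i=(F\circ\theta)_i\circ\theta_i^{-1}$. By (2.10) and (2.11), the relations (2.7) hold componentwise. So $\theta_i$ and $Q_{k,i}$ are the scalar germs associated with $g_i$, and $\mu_i(tz)=g_i'(\theta_i(tz_i))$.

The function $t\mapsto\mu_i(tz)$ is thus determined by the rescaled germ $g_i(z_it)/z_i$. Since the $\mu_i$ are distinct, *these rescaled germs are distinct for distinct $i\in J$*. Let $J'$ be the set of $i\in J$ for which $g_i$ is not linear. Then $J\setminus J'$ has at most one element, and $e_i$ is constant on $\Sigma$ for $i\in J'$.

*Step 5: the vectors $e_i$, $i\in J'$, are tangent to $\Sigma$.* The map $T_{k,t}$ is a local diffeomorphism of $\Sigma$. It pulls the position field back to the tangent field
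$$t^{-1}DQ_k(tz)^{-1}Q_k(tz)=z+\sum_{d\ge1}t^d\sum_{j\in J'}a_{k,d}(g_j)\,z_j^{d+1}e_j.$$
The coefficient of each $t^d$ is therefore tangent to $\Sigma$. These coefficients are fields of the form $Y[a,d]=\sum_{j\in J'}a_jz_j^{d+1}e_j$; we call $d$ the weight. Lie brackets of tangent fields are tangent, and
$$\big[Y[a,d],Y[a',d']\big]=(d'-d)\,Y[aa',d+d'],$$
where $aa'$ is the componentwise product.

Fix $z\in\Sigma$ and $i\in J'$. Represent the value of $Y[a,d]$ at $z$ by its coordinates $(a_jz_j^d)_{j\in J'}$ in the basis $z_je_j$. Up to a nonzero factor, bracketing two fields of different weights multiplies these vectors componentwise. Put
$$w_{k,d}=\big(a_{k,d}(g_j)z_j^d\big)_{j\in J'}.$$
By Step 4 and Lemma 2.4(i), a finite family $\mathcal W$ of the $w_{k,d}$ separates the points of $J'$. By Lemma 2.4(ii), there are two vectors $w',w''$ among the $w_{k,d}$, of weights $d'<d''$, with nonzero $i$th entries.

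Repeated bracketing shows that $(w')^Nw''$ represents a tangent vector, of weight $Nd'+d''$. For large $N$ this exceeds all the weights in $\mathcal W$. Hence the product of $(w')^Nw''$ with any polynomial in the members of $\mathcal W$ also represents a tangent vector. Choose a polynomial equal to one at $i$ and to zero on the rest of $J'$. It follows that $e_i$ is tangent to $\Sigma$ at $z$.

*Step 6: conclusion.* Fix $z\in\Sigma$. The space $S$ spanned by the $e_i(z)$, $i\in J$, is also spanned by $z$ and the $e_i$, $i\in J'$. The position field and the constant fields $e_i$, $i\in J'$, are tangent to $\Sigma$. So $\Sigma$ contains a neighborhood of $z$ in $S$.

By (2.11), $F$ has the form (2.4) on an open subset of $S$, hence on $S$. Moreover, $S$ contains the analytic curve $\theta(tz)$, $0<t<\varepsilon$. Since $\Sigma$ and $z$ were arbitrary, $F$ splits at every point of the open set $\theta(\tfrac12\varepsilon Z)$. Lemma 2.3 completes the proof. ∎

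## 3. EQUIVALENCE OF SOLUTIONS

We can now decide when truncating (1.3) or (1.4) amounts to direct regularization. The standing assumptions on $\chi$ remain in force, and $\varphi$ is given by (2.1).

**THEOREM 3.1.** *For the method (1.4), and for the method (1.3) under (1.5), the following statements are equivalent.*

(a) *For infinitely many $k$, the iterate $x^k$ is regularized on some nonempty open set, which may depend on $k$.*

(b) *There is a neighborhood of $Ax^0$ on which every $x^k$, $k\ge1$, is regularized.*

(c) *The map $\nabla\varphi$ is spectral.*

*If they hold, then for each $k\ge1$ there is a penalty for which the iterate $x^k$ of (1.4) is the unique minimizer of (1.2) for all $b\in\mathbb R^m$. The same is true of (1.3) if, in addition, $\|A\nabla^2\chi(\xi)A^T\|\le1$ for all $\xi$.*

*Proof.* Clearly (b) implies (a). By Lemmas 2.1 and 2.2 and Theorem 2.5, (a) implies (c).

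Assume (c). By Lemma 2.3 all the $P_k$ are symmetric, so $H(q_k)$ commutes with $P_k$. Let $C\subset V$ be an open convex set such that $H(q_j(c))\ge0$ for all $j$ and all $c\in C$. On $C$, (2.3) gives $P_k\ge I$ by induction. Then $Du_k$ is a product of two commuting positive definite matrices, and Lemma 2.1 applies.

Since $0<H(0)<I$, the sequence $q_j(c)$ stays near $0$ when $c$ is small. A small ball about $0$ can therefore serve as $C$, which proves (b). In the two cases of the last assertion, $H\ge0$ everywhere and we take $C=V$. ∎

For quadratic $\chi$, condition (c) is the spectral theorem for symmetric matrices. Our next result describes all the functions that satisfy (c).

A connected submanifold of a Euclidean space is *isoparametric* if its normal bundle is flat and the shape operator of every local parallel normal field has constant eigenvalues. We allow a single point. We use the following results of Terng [22, 23].

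- An isoparametric submanifold lying in a sphere about the origin is an open part of a compact one, $L$, in that sphere. The manifold $L$ is real analytic and has a global parallel orthonormal normal frame $e_1,\dots,e_r$.
- The $t\in\mathbb R^r$ for which $p\mapsto\sum t_ie_i(p)$ is not an immersion of $L$ form finitely many hyperplanes. The reflections in them generate a finite group $W$, the Weyl group. The image of this map is unchanged when $t$ is replaced by $wt$, $w\in W$.
- Up to a translation, $L$ is a product of irreducible isoparametric submanifolds, one for each irreducible factor of $W$.

**THEOREM 3.2.** *The map $\nabla\varphi$ is spectral if and only if there are a compact isoparametric submanifold $L\subset V$ lying in a sphere about the origin, a parallel orthonormal frame $e_1,\dots,e_r$ of its normal bundle in $V$, and functions $\varphi_i$ of one variable such that*

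$$\varphi\Big(\sum_{i=1}^r t_ie_i(p)\Big)=\sum_{i=1}^r\varphi_i(t_i)\qquad\text{for all }p\in L,\ t\in\mathbb R^r. \tag{3.1}$$

*These can be chosen so that $W$ consists of signed permutations of the $t_i$.*

*Proof.* Assume (3.1). Any $c\in V$ is normal to $L$ at a point $p$ maximizing $c\cdot p$. Since the frame is parallel, the derivative of $\sum t_ie_i$ at $p$ maps the tangent space $T_pL$ into itself. Its determinant is a polynomial in $t$. It equals one for the $t$ that gives the position field, which is a parallel normal field.

Differentiating (3.1) in $p$ thus shows that $\nabla\varphi(\sum t_ie_i(p))$ is orthogonal to $T_pL$ for a dense set of $t$, and so for all $t$. Differentiating in $t$ now gives (2.4) with $g_i=\varphi_i'$.

Conversely, suppose $G=\nabla\varphi$ is spectral, and use the notation of the proof of Lemma 2.3. Write $N_\alpha=\nabla\Phi_\alpha$. Choose a point at which $\dim\sigma(c)$ takes its largest value $r$, and choose $r$ of the $\Phi_\alpha$ with independent gradients there. Let $L_0$ be a small connected piece of their level set through that point. Its normal space at $c$ is $\sigma(c)$. In particular $c$ is normal, so $L_0$ lies in a sphere about the origin.

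By (2.5), the symmetric operator $DN_\alpha(c)$ preserves $\sigma(c)$, hence also the tangent space. So every $N_\alpha$ is a parallel normal field, and the normal bundle is flat. Since $K_dN_\alpha=N_{(d)\alpha}$, parallel transport commutes with the operators $K_d$ on the normal spaces. The joint eigenvectors $c_i$ are therefore parallel, with constant lengths and eigenvalues. By (2.6), with $e_i=c_i/\|c_i\|$,

$$\nabla\varphi\Big(\sum t_ie_i(c)\Big)=\sum g_i(t_i)e_i(c),\qquad c\in L_0, \tag{3.2}$$

where the $g_i$ do not depend on $c$. No two of them are the same linear function, because the systems of eigenvalues of the $c_i$ are distinct.

The shape operators commute, since the normal bundle is flat. Let $X$ be a common eigenvector at some point, say $De_i\,X=\ell_iX$. From $c=\sum\|c_i\|e_i$ we have $\sum\ell_i\|c_i\|=1$. Differentiating (3.2) along $X$ gives
$$\Big(\sum\ell_it_i\Big)\nabla^2\varphi\,X=\Big(\sum\ell_ig_i(t_i)\Big)X.$$
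Thus $\sum\ell_ig_i(t_i)$ vanishes on the hyperplane $\sum\ell_it_i=0$. It follows that $g_i'(t_i)=g_j'(t_j)$ on this hyperplane whenever $\ell_i\ell_j\ne0$.

If at least three of the $\ell_i$ were nonzero, any two of the corresponding variables would be independent on the hyperplane. Two of the $g_i$ would then be the same linear function, which is impossible. If exactly two are nonzero, then $g_i'(t)=g_j'(\kappa t)$ with $\kappa=-\ell_i/\ell_j$. These functions are not constant, and comparing a nonzero Taylor coefficient of positive degree leaves at most two values for $\kappa$.

With the normalization above, $(\ell_1,\dots,\ell_r)$ therefore belongs to a finite set independent of the point. The principal curvatures are continuous, so they are constant, and $L_0$ is isoparametric.

Let $L$ be its compact extension. Integrating (3.2) gives (3.1) on $L_0$, and by analyticity on $L$. Hence $\sum\varphi_i(t_i)$ is invariant under $W$. The generators of $W$ are reflections in hyperplanes $t_i=0$ or $t_j=\kappa t_i$. The first kind are sign changes. A reflection of the second kind must conjugate the Hessian $\operatorname{diag}(g_i'(t_i),g_j'(t_j))$ to a diagonal matrix. The two entries differ at some point, so the reflection permutes the coordinate axes. ∎

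A reflection group of signed permutations has irreducible factors of types $A$, $B$ and $D$ only. The irreducible factors of $L$ can therefore be listed by rank.

- In rank one they are round spheres.
- In rank two they are isoparametric hypersurfaces of spheres with three or four principal curvatures. These are homogeneous or belong to the Clifford family of [9]; see [5, 7] and the earlier work completed in [7].
- In rank at least three they are principal orbits of isotropy representations of symmetric spaces [24].

The coordinates $t_i$ in (3.1) generalize norms, eigenvalues in Euclidean Jordan algebras [8], and singular values.

We next show that, outside the linear case, equivalence is exceptional from the second iterate on. No step-size bound is needed here.

**THEOREM 3.3.** *Let $m,n\ge2$, and suppose that $\chi$ is not a quadratic polynomial. Fix $\xi^0$. For almost every $m\times n$ matrix $A$, no iterate $x^k$, $k\ge2$, of (1.3) or (1.4) is regularized on a nonempty open set.*

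*Proof.* Fix $k\ge2$ and one of the methods. The first part of Lemma 2.1 does not use (1.5). So if $x^k$ is regularized on an open set, the Jacobian of $b\mapsto Ax^k$ is symmetric for all $b$. This Jacobian is analytic in $(A,b)$. If the condition holds for a set of $A$ of positive measure, it holds for every $A$. Suppose that it does.

Define $\varphi$ on $\mathbb R^m$ by (2.1), and put $K=\nabla^2\varphi$. Run the method with matrix $\epsilon A$ and data $\epsilon Ax^0+c/\epsilon$, where $c\in\mathbb R^m$. Then $\xi^j=\xi^0+A^Tp_j$, where $p_0=0$ and
$$p_{j+1}=p_j+c-\epsilon^2\nabla\varphi(p_j)$$
for (1.3). For (1.4), the last argument is $p_{j+1}$. Consequently
$$p_k=kc+O(\epsilon^2),\qquad D_cp_k=kI-\epsilon^2\sum_j jK(jc)+O(\epsilon^4),$$
the sum being over $j<k$ for (1.3) and over $j\le k$ for (1.4). The matrix $K(p_k)D_cp_k$ is symmetric. Letting $\epsilon\to0$, we find in both cases that $K(kc)$ commutes with $\sum_{j<k}jK(jc)$.

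Write $\nabla^2\chi(\xi^0+\xi)=M_0+M_d(\xi)+\cdots$, where $M_d\not\equiv0$ is the first Taylor term of degree $d\ge1$. The term of degree $d$ in the commutator is
$$\Big(\sum_{j<k}j(j^d-k^d)\Big)\big[AM_0A^T,\ AM_d(A^Tc)A^T\big].$$
The scalar factor is nonzero, so the two matrices in the bracket commute for all $A$ and $c$.

Let $\xi\ne0$, and let $\eta_1,\eta_2$ be any $M_0$-orthogonal basis of a plane containing $\xi$. Scale them to have different $M_0$-norms. Take them as the first two rows of $A$, let the other rows be zero, and choose $c$ with $A^Tc=\xi$. Commutation gives $\eta_1^TM_d(\xi)\eta_2=0$.

So the quadratic form $M_d(\xi)$ is proportional to $M_0$ on every plane containing $\xi$. Evaluation at $\xi$ shows that the factor is the same for all these planes. Thus $M_d(\xi)=a(\xi)M_0$. Since $M_d$ is a Hessian and $n\ge2$, the symmetry of third derivatives forces $\nabla a=0$. This is impossible for a nonzero homogeneous polynomial of degree $d\ge1$. ∎

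The restriction $k\ge2$ is necessary. Indeed $Du_1=I-H$ is positive definite, so $x^1$ is always regularized.

**EXAMPLE 1.** The Shannon entropy corresponds to $\chi(\xi)=\sum_je^{\xi_j}$. If $a_1,\dots,a_n$ are the columns of $A$, then
$$\nabla\varphi(p)=\sum_jx_j^0\,(e^{a_j\cdot p}-1)\,a_j.$$
This map is spectral if and only if any two columns are parallel or orthogonal.

Sufficiency is clear. For necessity, discard zero columns and merge equal ones. Choose $c\in V$ for which the numbers $a_j\cdot c$ are distinct and nonzero, and suppose (2.4) holds at $c$. The functions $e^{ta_j\cdot c}-1$ are linearly independent, so every $a_j$ lies in the span of the $e_i$. For $i\ne l$, the vanishing of the mixed derivative of $\varphi$ at $tc$ gives
$$\sum_jx_j^0(a_j\cdot e_i)(a_j\cdot e_l)\,e^{ta_j\cdot c}=0.$$
Hence each $a_j$ is parallel to some $e_i$.

Thus, in the setting of Theorem 3.1, a single pair of oblique columns implies that only finitely many iterates are regularized on an open set.

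**EXAMPLE 2.** Let the unknown be a symmetric matrix, and take $A=I$, $\xi^0=0$ and $\chi(\xi)=\operatorname{tr}e^{\xi}$, which corresponds to the von Neumann entropy. Then $\nabla\varphi(p)=e^p-I$ splits at $c$ along the rank-one projections onto an orthonormal eigenbasis of $c$. Every iterate of (1.4) is therefore regularized for all data. Here the frame moves with the data, and $L$ is a manifold of matrices with fixed spectrum.

**EXAMPLE 3.** Let $C_0,\dots,C_h$ be symmetric matrices with $C_aC_{a'}+C_{a'}C_a=2\delta_{aa'}I$. Take $A=I$, $\xi^0=0$ and
$$\chi(\xi)=\tfrac12\|\xi\|^2+\tfrac18\Big(\|\xi\|^4+\sum_a(\xi^TC_a\xi)^2\Big).$$
Given $c$, write $\sum_a(c^TC_ac)C_a=\rho C$, where $\rho\ge0$ and $C$ is a combination of the $C_a$ with a unit coefficient vector. Then $C^2=I$ and $\rho=c^TCc\le\|c\|^2$. Hence
$$\nabla^2\chi(c)\ge I+\tfrac12(\|c\|^2I+\rho C)\ge I.$$

Let $e_\pm$ be the normalized components of $c$ in the two eigenspaces of $C$, omitting a zero component. A combination $C'$ whose coefficient vector is orthogonal to that of $C$ interchanges these eigenspaces and satisfies $c^TC'c=0$. So its quadratic form vanishes on the span of $e_\pm$. It follows that
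$$\nabla\chi(t_+e_++t_-e_-)=(t_++t_+^3)e_++(t_-+t_-^3)e_-.$$
Again every iterate of (1.4) is regularized for all data. The associated hypersurfaces are those of Ferus, Karcher and Münzner [9], and infinitely many of them are not orbits of any group of isometries.

## REFERENCES

1. A. Ali, J. Z. Kolter, and R. J. Tibshirani, A continuous-time view of early stopping for least squares regression, in *Proc. AISTATS*, 2019.
2. V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, New York, 1988.
3. L. Bungert, M. Burger, A. Chambolle, and M. Novaga, Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals, *Anal. PDE* 14:823–860 (2021).
4. M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers, Spectral decompositions using one-homogeneous functionals, *SIAM J. Imaging Sci.* 9:1374–1408 (2016).
5. É. Cartan, Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques, *Math. Z.* 45:335–367 (1939).
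6. Z. Charles and K. Rush, Iterated vector fields and conservatism, with applications to federated learning, in *Proc. Algorithmic Learning Theory*, 2022.
7. Q.-S. Chi, Isoparametric hypersurfaces with four principal curvatures, IV, *J. Differential Geom.* 115:225–301 (2020).
8. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford U.P., Oxford, 1994.
9. D. Ferus, H. Karcher, and H. F. Münzner, Cliffordalgebren und neue isoparametrische Hyperflächen, *Math. Z.* 177:479–502 (1981).
10. H. E. Fleming, Equivalence of regularization and truncated iteration in the solution of ill-posed image reconstruction problems, *Linear Algebra Appl.* 130:133–150 (1990).
11. R. Gribonval and M. Nikolova, A characterization of proximity operators, *J. Math. Imaging Vision* 62:773–789 (2020).
12. S. Gunasekar, J. Lee, D. Soudry, and N. Srebro, Characterizing implicit bias in terms of optimization geometry, in *Proc. ICML*, 2018.
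13. P. Jordan, J. von Neumann, and E. Wigner, On an algebraic generalization of the quantum mechanical formalism, *Ann. of Math.* 35:29–64 (1934).
14. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.
15. I. Nakai, Separatrices for non solvable dynamics on $\mathbb C,0$, *Ann. Inst. Fourier* 44:569–599 (1994).
16. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
17. S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, An iterative regularization method for total variation-based image restoration, *Multiscale Model. Simul.* 4:460–489 (2005).
18. S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani, Basic inequalities for first-order optimization with applications to statistical risk analysis, arXiv:2512.24999.
19. Q. Qian and X. Qian, On the connections between algorithmic regularization and penalization for convex losses, arXiv:1909.03371.
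20. R. J. Santos, Equivalence of regularization and truncated iteration for general ill-posed problems, *Linear Algebra Appl.* 236:25–33 (1996).
21. F. Schöpfer, A. K. Louis, and T. Schuster, Nonlinear iterative methods for linear ill-posed problems in Banach spaces, *Inverse Problems* 22:311–329 (2006).
22. C.-L. Terng, Isoparametric submanifolds and their Coxeter groups, *J. Differential Geom.* 21:79–107 (1985).
23. C.-L. Terng, Submanifolds with flat normal bundle, *Math. Ann.* 277:95–111 (1987).
24. G. Thorbergsson, Isoparametric foliations and their buildings, *Ann. of Math.* 133:429–446 (1991).
25. J. Xu and S. Osher, Iterative regularization and nonlinear inverse scale space applied to wavelet-based denoising, *IEEE Trans. Image Process.* 16:534–544 (2007).
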